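\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Data Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
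\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cum}{cum}\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Diag}{Diag}\DeclareMathOperator{\err}{err}

\begin{document}
\title{A Computational Limit on Clustering a Union of Intersecting Linear Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how large an intersection between the clusters an efficient subspace clustering method can tolerate. Consider $N$ Gaussian points on $m$ subspaces which share $s$ dimensions and have $d$ further, linearly independent, dimensions each. Rahmani's guarantees for Matrix Factorization based Clustering (MFC) and Innovation Pursuit (iPursuit) require $s<md$. It is shown that this range can be enlarged by a factor of order $\sqrt N$, and that low-degree polynomials cannot go further. Under a secondary condition on $md$ and $L$, no polynomial of degree $L$ can tell whether two points belong to the same cluster once $s\ge Cm\sqrt{(d^2+L)N}$. This holds although the data is noiseless, the innovative components are orthogonal, and exhaustive search succeeds up to $s$ of order $N$. Conversely, for large $md$, spectral clustering of the squared MFC adjacency matrix has small error when $s\le c\,md\sqrt N$ and the rank of the data is at most $N/\log^4N$, at any angle between the subspaces. The two bounds differ by a constant factor when $d^2\ge L$, and by a factor $O(\sqrt L)$ otherwise.
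\end{abstract}

\section{Introduction}
When data is drawn from several linear subspaces, the clusters can be told apart only through the directions which they do not share. The common directions carry no information on the labels, and they can hide the ones which do. MFC \cite{boult,costeira} and iPursuit \cite{ipursuit} cope unusually well with this situation. Rahmani \cite{rahmani} explained this through sufficient conditions which involve the innovative components of the subspaces, and which become easier to meet as the number of clusters grows. This raises the question of how large the intersection can be, and how much the number of clusters can help, for these or any other efficient methods.

\noindent\textbf{Summary of contributions:} Let $N$ be the number of points, $s$ the dimension of the intersection, and $q$ the total dimension of the innovative components. This paper identifies the critical scale
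$$s\asymp q\sqrt N .$$

\noindent$\bullet$ An instance with orthogonal innovative components is constructed on which low-degree polynomials learn almost nothing about the clusters above this scale (Theorem \ref{thm:lower}). MFC and iPursuit behave identically on this instance and on Gaussian data with orthonormal bases. The proof rests on a general bound for a non-Gaussian block hidden by a random rotation (Lemma \ref{lm:cum}), which needs no additive noise.

\noindent$\bullet$ It is shown that MFC, with squared weights, reaches this scale (Theorem \ref{thm:upper}). The guarantee concerns the final clustering error, and it allows an intersection of order $\sqrt N$ times larger than \cite{rahmani} does.

\subsection{Notation and Definitions}
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\circ$ is the entrywise product. $\Diag(\bX)$ is the diagonal part of $\bX$, and $\bP^\perp=\bI-\bP$ for a projection $\bP$. The centering matrix is $\bJ=\bI-\one\one^T/N$, and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive absolute constants which may change from line to line. $O(x)$ is a scalar, vector or matrix of norm at most $Cx$. Complex matrices are transposed without conjugation.

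\subsection{Data Model}
There are $m\ge2$ subspaces of dimension $r=s+d$, where $s,d\ge1$. We write
$$q=md,\qquad R=s+q,\qquad n=N/m .$$

\begin{model}\label{dm:general}
The columns of $\bD\in\mathbb R^{M_1\times N}$ are
$$\bd_i=\bS\alpha_i+\dot\bU_{k_i}\beta_i ,$$
where $k_i$ is uniform on $[m]$, $\alpha_i\sim\mathcal N(0,\bI_s)$, $\beta_i\sim\mathcal N(0,\bI_d)$, and all these variables are independent. The unknown matrix $\bW=[\bS,\dot\bU_1,\dots,\dot\bU_m]\in\mathbb R^{M_1\times R}$ has full column rank.
\end{model}

Thus $\bD=\bW\left[\begin{smallmatrix}\bG\\ \bB\end{smallmatrix}\right]$. Here $\bG\in\mathbb R^{s\times N}$ has columns $\alpha_i$, and the $i^{th}$ column of $\bB\in\mathbb R^{q\times N}$ contains $\beta_i$ in its $k_i^{th}$ block and zeros elsewhere. The size of cluster $k$ is $n_k$. If each $[\bS,\dot\bU_k]$ is orthonormal, this is, up to scale, the model of \cite[Assumptions 2 and 3]{rahmani}, with independent labels in place of equal cluster sizes. The lower bound uses the following special case.

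\begin{model}\label{dm:white}
$\bD$ follows Data Model \ref{dm:general} with $\bW=\bO\left[\begin{smallmatrix}\bI_s&0\\0&\sqrt m\,\bI_q\end{smallmatrix}\right]$, where $\bO\in\mathbb R^{M_1\times R}$ is an independent, uniformly random matrix with orthonormal columns.
\end{model}

In Data Model \ref{dm:white} the innovative components are mutually orthogonal, so the coherence parameter $\phi$ of \cite{rahmani} is zero. The factor $\sqrt m$ makes the covariance of the mixture equal to $\bO\bO^T$, which does not reveal the intersection.

\begin{algorithm}
\caption{MFC with Squared Weights}
\textbf{Input.} The data matrix $\bD$ and the number of clusters $m$.

\textbf{1. SVD.} Let $\bP=\bV\bV^T$ be the projection onto the row space of $\bD$.

\textbf{2. Adjacency matrix.} Set $\bP_0=\bP-\Diag(\bP)$ and $\bA=\bP_0\circ\bP_0$.

\textbf{3. Embedding.} Let $\hat\bU\in\mathbb R^{N\times(m-1)}$ contain orthonormal eigenvectors for the $m-1$ largest eigenvalues of $\bJ\bA\bJ$. Scale each row to unit length (a zero row is replaced by any unit vector).

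\textbf{4. Rounding.} Split the rows into $m$ groups with a $k$-means algorithm of approximation ratio at most $10$, such as \cite{answ}.

\textbf{Output.} The $m$ groups.
\end{algorithm}

\section{Related Work}
The classical guarantees for sparse and thresholding based subspace clustering \cite{sc,tsc} ask for a small affinity between the subspaces, which excludes $s/r$ close to one. The analysis of iPursuit in \cite{lrl} allows $s$ to be a constant fraction of $r$. The algebraic approach \cite{gpca} and the algorithm of \cite{anderson} for mixtures of centered Gaussians handle heavy intersections, given polynomially many points per cluster. The steps of Algorithm 1 are standard: entrywise powers of $\bP$ appear in \cite{ji}, and the zero diagonal and row normalization in \cite{njw}.

The row space of $\bD$ is spanned by $s$ Gaussian vectors and the $q$ sparse rows of $\bB$. The problem is therefore related to finding a sparse vector planted in a random subspace \cite{dh,hsss}. The closest result is due to Mao and Wein \cite{mw}. For a single planted vector with a fraction $1/m$ of non-zero entries, they locate the threshold at $s\approx m\sqrt N$ up to logarithmic factors, using a spectral algorithm and a low-degree lower bound for \emph{testing} against Gaussian data. A similar barrier arises for two Gaussians with a common unknown covariance \cite{ddw}. Here there are $m$ planted subspaces of any dimension, whose supports partition the data. Testing then remains easy up to a factor of order $m$ beyond our threshold (Remark \ref{rm:test}), so a direct bound for \emph{estimation} is needed.

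Schramm and Wein \cite{sw} bounded low-degree estimators in additive Gaussian noise through Jensen's inequality and cumulants, and Lemma \ref{lm:cum} follows their plan. Carpentier and Verzelen \cite{cv1,cv2} proved lower bounds for mixtures of isotropic Gaussians. In \cite{cv1} they use rotation-invariant polynomials indexed by multigraphs, and a mixture with isotropic covariance to eliminate vertices of degree two. Both ideas are used below. The Hermite versions of these polynomials were studied by Jones and Potechin \cite{jp}. Our data has no additive noise, and the new step is to let the common subspace play that role.

\subsection{A Brief Overview of the Known Guarantees}
The results of \cite{rahmani} ensure that, in every column of the adjacency matrix, the weight of the correct cluster exceeds $\kappa>1$ times the average weight of the others. For Gaussian data, the sufficient conditions \cite[Theorems 3, 4 and 6]{rahmani} need $n>r$ and
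$$\frac dr\ge\frac{\kappa}{\kappa+m-1}>\frac1m ,$$
and hence $s<q$. The first two of those theorems also allow linearly dependent innovative components, which our upper bound does not cover.

\section{Assessing a Clustering Method}
Success is measured by the clustering error $\err$, the fraction of misclassified points under the best matching of the labels. For the lower bound we consider the more modest task of guessing whether two given points belong together.

\begin{definition}
Let $\xi=\one\{k_1=k_2\}-1/m$. The degree-$L$ correlation is
$$\Corr_L=\sup\big\{\E[\xi f(\bD)]\ :\ \deg f\le L,\ \E f(\bD)^2\le1\big\},$$
where $f$ ranges over real polynomials in the entries of $\bD$.
\end{definition}

The smallest mean squared error of a degree-$L$ estimator of $\xi$ is $\mathrm{Var}(\xi)-\Corr_L^2$, and $\mathrm{Var}(\xi)\ge1/(2m)$. Accordingly, $\Corr_L\le N^{-1/2}$ means that such estimators explain at most a fraction $2/n$ of the variance of $\xi$.

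\begin{remark}
A bound on $\Corr_L$ is an unconditional statement about polynomials. For $L$ somewhat larger than $\log N$, it is commonly taken as evidence against polynomial-time algorithms \cite{sw}. It is not a proof that all of them fail, and the heuristic has exceptions, including one in robust subspace recovery \cite{jv}. In particular, the outputs of Algorithm 1 and iPursuit are not themselves polynomials.
\end{remark}

\section{Theoretical Studies}
This section first explains why Data Model \ref{dm:white} is relevant to MFC and iPursuit. The lower bound and the matching guarantee follow. The proofs of the theorems are given in the appendices.

\subsection{The Invariance of MFC and iPursuit}
As in the probabilistic results of \cite{rahmani}, the columns of $\bD$ are not normalized. The following observation is classical for MFC \cite{costeira}.

\begin{lemma}\label{lm:inv}
In Data Model \ref{dm:general}, the adjacency matrix of MFC and the set of optimal adjacency matrices of iPursuit do not depend on $\bW$.
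\end{lemma}

Indeed, the row space of $\bD$ does not depend on $\bW$. MFC uses the projection onto it, and the $i^{th}$ program of iPursuit minimizes $\|\mathbf z\|_1$ over its vectors with $\mathbf z(i)=1$. Therefore, any improved guarantee for these methods with orthonormal bases and independent innovative components is also a guarantee for Data Model \ref{dm:white}.

\subsection{A Lower Bound for Polynomial Estimators}
\begin{theorem}\label{thm:lower}
Suppose $\bD$ follows Data Model \ref{dm:white}. Let $L\ge2$, $\Lambda=m^2(d^2+L)$ and $C_1=6\cdot10^4$. If
\begin{equation}\label{eq:hard}
s\ge C_1\max\big(\sqrt{N\Lambda},\ L^{16}\Lambda\big),
\end{equation}
then $\Corr_L\le C_1q/s\le N^{-1/2}$.
\end{theorem}

When $q\le\sqrt N/L^{17}$, the first term in (\ref{eq:hard}) is the larger one, and the condition reads $s\ge C_1m\sqrt{(d^2+L)N}$. If also $L\le d^2$, it is enough that $s\ge\sqrt2\,C_1q\sqrt N$. In this range the barrier does not move as the degree increases, and no logarithmic factor is lost.

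The factor $\sqrt m$ in Data Model \ref{dm:white} matters. If $\bW$ is orthonormal, the intersection is the dominant eigenspace of the covariance, and a method which uses the singular values can exploit this \cite{lrl}. By Lemma \ref{lm:inv}, MFC and iPursuit cannot.

\begin{remark}\label{rm:test}
In Data Model \ref{dm:white}, $\|\bd_i\|^2$ has mean $R$ and variance $2R+2q(m-1)$. For the single Gaussian $\mathcal N(0,\bO\bO^T)$ the variance is $2R$. In both cases, $\frac1N\sum_i(\|\bd_i\|^2-R)^2$ has standard deviation $O((s+mq)/\sqrt N)$. Hence a polynomial of degree four detects the presence of clusters whenever $N\to\infty$ and $s=o(mq\sqrt N)$. For growing $m$, there is thus a range in which low-degree polynomials detect the clusters but cannot estimate them.
\end{remark}

\subsection{A Matching Guarantee for MFC}
\begin{theorem}\label{thm:upper}
Suppose $\bD$ follows Data Model \ref{dm:general} and $R\le N/\log^4N$. Then, for every $\bW$, Algorithm 1 satisfies
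$$\E[\err]\le C\delta^{1/3},\qquad\text{where}\quad\delta=\frac{s}{q\sqrt N}+\frac1{\sqrt q}+\frac1{\sqrt{\log N}} .$$
\end{theorem}

Since $q\sqrt N=d\,m^{3/2}\sqrt n$, the two theorems quantify the benefit of many clusters which was noticed in \cite{rahmani}. With $n$ and $d$ fixed, the critical intersection grows like $m^{3/2}$, until the rank approaches $N$. Theorem \ref{thm:upper} has no condition on angles, and it allows $n<r$.

Near the critical scale, individual weights say very little. By (\ref{eq:mean}) below, the average weight of a true connection exceeds that of a false one by a relative amount of about $m^2d/s$. At $s=q\sqrt N$ this is $\sqrt{m/n}$. The spectral step succeeds by accumulating these small differences, which is why Theorem \ref{thm:upper} analyzes that step directly.

\subsection{Comparison with Exact Methods}
The following elementary facts complete the picture. Part (b) is the degree-two case of the algebraic method \cite{gpca} and is not new.

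\begin{lemma}\label{lm:exact}
In Data Model \ref{dm:general}, the following hold almost surely.

(a) If $d<n_k\le N-R$ for all $k$, exhaustive search finds the clusters exactly.

(b) If $n_k\ge r(r+1)/2$ for all $k$, they can be found exactly by solving a linear system of polynomial size.
\end{lemma}

Part (a) shows that the barrier in Theorem \ref{thm:lower} is not caused by a lack of information. Part (b) covers $s\le\varepsilon\sqrt N$ for bounded $q$ and small enough $\varepsilon$, which is the case left open by the term $1/\sqrt q$ in Theorem \ref{thm:upper}.

For instance, let $m=d=N^{1/8}$. The guarantees of \cite{rahmani} need $s<N^{1/4}$. Algorithm 1 has vanishing error when $s=o(N^{3/4})$. All polynomials of degree at most $N^{1/68}$ fail when $s\ge CN^{3/4}$. Exhaustive search still succeeds at $s=N/2$.

\subsection*{Conclusion}
It was shown that MFC tolerates an intersection of order $\sqrt N$ times the total dimension of the innovative components, and that low-degree polynomials fail beyond this scale even when those components are orthogonal. The best constant, and the critical scale for linearly dependent innovative components, are not determined here.

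\appendices
\section{Proofs of the Main Results}

\noindent\textbf{Proof of Theorem \ref{thm:lower}}

A multigraph $F$ is a finite multiset of edges $\{i,j\}$ with $i,j\in[N]$. Loops are allowed and add two to the degree. The vertices of $F$ are the endpoints of its edges. We write $|F|$ for the number of edges, $F!$ for the product of the factorials of their multiplicities, and $\bY^F=\prod_{e\in F}\bY_e$ for a symmetric matrix $\bY$.

For a random symmetric matrix $\Gamma$, let $\cum(F)$ be the joint cumulant of $\xi$ and $(\Gamma_e)_{e\in F}$. Equivalently, as formal power series in $y=(y_e)$,
\begin{equation}\label{eq:gen}
\E\big[\xi\exp\big(\textstyle\sum_e y_e\Gamma_e\big)\big]=\Big(\displaystyle\sum_F\cum(F)\frac{y^F}{F!}\Big)\,\E\big[\exp\big(\textstyle\sum_e y_e\Gamma_e\big)\big].
\end{equation}
Dividing by the last factor gives
\begin{equation}\label{eq:part}
\cum(F)=\sum_{(F_0,\dots,F_b)}(-1)^b\,\E[\xi\Gamma^{F_0}]\prod_{j=1}^b\E[\Gamma^{F_j}].
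\end{equation}
The sum is over ordered partitions of the edges, regarded as distinct, in which only $F_0$ may be empty. We use three lemmas, which are proved in the next section.

\begin{lemma}\label{lm:cum}
Let $\xi\in\mathbb R$ and $\bH\in\mathbb R^{q\times N}$ have any joint law with finite moments. Let $\bG\in\mathbb R^{s\times N}$ and $\bZ\in\mathbb R^{q\times N}$ be standard Gaussian, let $\bO$ be as in Data Model \ref{dm:white}, and let $(\xi,\bH),\bG,\bZ,\bO$ be independent. Put $\bD=\bO\left[\begin{smallmatrix}\bG\\ \bH\end{smallmatrix}\right]$ and $\Gamma=(\bH+\mathrm i\bZ)^T(\bH+\mathrm i\bZ)$, where $\mathrm i^2=-1$. If $L\le s$, then
$$\Corr_L^2\le\sum_{|F|\le L/2}(2/s)^{|F|}\,|\cum(F)|^2 .$$
\end{lemma}

We apply it with $\bH=\sqrt m\,\bB$, noting that (\ref{eq:hard}) implies $L\le s$. Let $\mathbf h_i$ be the $i^{th}$ column of $\bH+\mathrm i\bZ$. The pairs $(k_i,\mathbf h_i)$ are i.i.d. Given $k_i$, the vector $\mathbf h_i$ is centered Gaussian, and $\E[\mathbf h_i\mathbf h_i^T\mid k_i]=\Delta_{k_i}$. Here $\Delta_k$ is diagonal, with entries $m-1$ in block $k$ and $-1$ in the other blocks. In particular,
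\begin{equation}\label{eq:white}
\E[\mathbf h_i\mathbf h_i^T]=0 .
\end{equation}

Call $F$ \emph{even} if all its degrees are even. For even $F$, let $c(F)$ be the largest number of closed trails into which its edges can be partitioned. Let
$$\rho(F)=|F|-\#\text{vertices}+\#\text{components}$$
be the dimension of its cycle space. The cycle spaces of edge-disjoint subgraphs are linearly independent. Hence $c(F)\le\rho(F)$, and every partition of $F$ into even parts $F_j$ satisfies
\begin{equation}\label{eq:super}
\sum_j\rho(F_j)\le\rho(F),\qquad\sum_jc(F_j)\le c(F),\qquad\prod_j\deg_{F_j}(i)!\le\deg_F(i)!\,.
\end{equation}

\begin{lemma}\label{lm:mom}
If $F$ is not even, then $\E[\Gamma^F\mid k_1,\dots,k_N]=0$. If $F$ is even, then
$$\E\,\big|\E[\Gamma^F\mid k_1,\dots,k_N]\big|\le m^{\rho(F)}d^{\,c(F)}\prod_i\deg_F(i)!\,.$$
\end{lemma}

\begin{lemma}\label{lm:count}
Let $\ell\le L/2$. There are at most $25^\ell N^uL^g$ connected even multigraphs which have $\ell$ edges, contain $1$, $2$ and exactly $u$ other vertices, and satisfy $\rho(F)-c(F)=g$.
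\end{lemma}

\emph{Step 1: Vanishing cumulants.} If a component of $F$ contains neither $1$ nor $2$, its variables are independent of $\xi$ and of the remaining ones. Then $\cum(F)=0$.

Suppose next that no component contains both $1$ and $2$. Apply one uniformly random permutation of $[m]$ to the labels $k_i$ and to the blocks of $\mathbf h_i$, for all $i$ in the component of $2$ (for $i=2$ alone if $2$ is not a vertex). This preserves the joint law, the label $k_1$, and every $\Gamma_e$ with $e\in F$. It makes $k_2$ uniform and independent of these variables. So $\E[\xi\Gamma^{F_0}]=0$ for all $F_0\subseteq F$, and again $\cum(F)=0$.

Call a multigraph \emph{admissible} if it is even and no vertex outside $\{1,2\}$ has degree two. If $i\notin\{1,2\}$ has degree two in $F'$, then $\Gamma^{F'}$ and $\xi\Gamma^{F'}$ are quadratic forms in $\mathbf h_i$ with coefficients independent of $\mathbf h_i$. By (\ref{eq:white}) they have mean zero. Together with Lemma \ref{lm:mom}, this shows that only partitions into admissible parts contribute to (\ref{eq:part}). If such a partition exists, $F$ is admissible as well.

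It remains to consider connected admissible $F$ which contain $1$, $2$ and $u\ge0$ other vertices. Write the degree of $i$ as $2+2t_i$ for $i\in\{1,2\}$, and as $4+2t_i$ otherwise. Then $t_i\ge0$, and with $t=\sum_it_i$,
$$\ell:=|F|=2+2u+t,\qquad\rho:=\rho(F)=1+u+t .$$

\emph{Step 2: The size of a cumulant.} In a partition into admissible parts, all edges at a vertex with $t_i=0$ lie in the same part. If $t=0$, connectivity puts all edges in one part. Since $\E\xi=0$, only the term $F_0=F$ survives. If $t>0$, the vertices with $t_i>0$ meet at most $6t$ edges. By connectivity, the indices of the parts containing these edges determine the partition, and each index has at most $\ell+1\le L$ values. In both cases, (\ref{eq:part}) has at most $L^{6t}$ non-zero terms.

All degrees are at most $2\ell\le L$, so $\prod_i\deg_F(i)!\le24^{u+2}L^{2t}\le24^\ell L^{2t}$. Since $\xi$ is a function of the labels and $|\xi|\le1$, Lemma \ref{lm:mom} and (\ref{eq:super}) give
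$$|\cum(F)|\le24^\ell L^{8t}m^\rho d^{\,c(F)} .$$

\emph{Step 3: Summation.} Put $\theta=C_1/(2s)\ge2\cdot25\cdot24^2/s$. By Lemma \ref{lm:count}, the multigraphs with given $u$ and $t$ contribute to the sum in Lemma \ref{lm:cum} at most
$$\theta^\ell N^uL^{16t}m^{2\rho}\sum_{g=0}^{\rho-1}d^{2(\rho-g)}L^g\le\theta^\ell N^uL^{16t}q^2\Lambda^{\rho-1}=(\theta q)^2\,(\theta^2N\Lambda)^u\,(\theta L^{16}\Lambda)^t .$$
By (\ref{eq:hard}), this is at most $(\theta q)^24^{-u}2^{-t}$. Summing over $u,t\ge0$ gives $\Corr_L^2\le\frac83(\theta q)^2\le(C_1q/s)^2$. Finally, $C_1q/s\le q/\sqrt{N\Lambda}\le N^{-1/2}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}}

Since $\err\le1$, we may assume that $\delta$ is below a small constant. Then $N$ is large and $s\le q\sqrt N$. Put $\epsilon=1/\sqrt{\log N}$ and $\lambda=1+2/d\le3$.

Regard symmetric $d\times d$ matrices as vectors under the Frobenius inner product, and let $\be=\bI_d/\sqrt d$. Let $\Psi$ have $m$ blocks of rows and $N$ columns, where column $i$ contains $\beta_i\beta_i^T/\sqrt{nd}$ in block $k_i$ and zeros elsewhere. Define
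$$\bK=\Psi^T\Psi=\frac1{nd}(\bB^T\bB)\circ(\bB^T\bB).$$
The following two lemmas are proved in the next section.

\begin{lemma}\label{lm:good}
With probability at least $1-C/N$, we have $\|\beta_i\|^2\le Cd\log N$ for all $i$, $n_k/n=1+O(\epsilon)$ for all $k$, and
$$\tfrac1n\bB\bB^T=\bI+O(\epsilon),\qquad\Psi\Psi^T=\bI_m\otimes\be\be^T+\tfrac2d\bI+O(\epsilon).$$
\end{lemma}

\begin{lemma}\label{lm:conc}
Fix labels and a matrix $\bB$ with the properties in Lemma \ref{lm:good}, and let $\hat\bK=\frac Nq\bJ\bA\bJ$. Then $\E_{\bG}\|\hat\bK-\bJ\bK\bJ\|\le C\delta$.
\end{lemma}

We work on the event of Lemma \ref{lm:good} and put $\eta=\epsilon+\|\hat\bK-\bJ\bK\bJ\|$.

\emph{Step 1: The ideal embedding.} Let $\bT\in\mathbb R^{m\times(m-1)}$ be an orthonormal basis of $\one_m^\perp$, and let $\bU_*=\Psi^T(\bT\otimes\be)/\sqrt\lambda$. The estimate of $\bB\bB^T$ gives
$$\Psi\one/\sqrt N=(\one_m/\sqrt m)\otimes\be+O(\epsilon).$$
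Hence $\bJ\bU_*=\bU_*+O(\epsilon)$. The estimate of $\Psi\Psi^T$ now yields
$$\bU_*^T\bU_*=\bI+O(\epsilon),\qquad\bJ\bK\bJ\,\bU_*=\lambda\bU_*+O(\epsilon),\qquad\Psi\bJ\Psi^T=\bT\bT^T\otimes\be\be^T+\tfrac2d\bI+O(\epsilon).$$
The last matrix has the same non-zero eigenvalues as $\bJ\bK\bJ$. So the $m^{th}$ largest eigenvalue of $\hat\bK$ is at most $\lambda-1+C\eta$.

\emph{Step 2: The computed embedding.} Suppose $\eta\le c$, so that this eigenvalue is at most $\lambda-1/2$. With $\hat\bU$ taken before row normalization,
$$\|(\bI-\hat\bU\hat\bU^T)\bU_*\|\le2\|(\hat\bK-\lambda\bI)\bU_*\|\le C\eta .$$
Thus the square matrix $\hat\bU^T\bU_*$ is within $C\eta$ of an orthogonal matrix. Rotating $\hat\bU$ by that matrix, which changes no $k$-means cost, we obtain $\|\hat\bU-\bU_*\|_F^2\le Cm\eta^2$.

Let $\hat\bx_i$ and $\bx_i$ be the normalized rows of $\hat\bU$ and $\bU_*$. Row $i$ of $\bU_*$ is $\|\beta_i\|^2/(d\sqrt{n\lambda})$ times row $k_i$ of $\bT$. Therefore $\bx_i$ depends only on $k_i$, and its $m$ values are at mutual distance at least $\sqrt2$.

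Let $\tau=\delta^{2/3}$, and let $\omega$ be the fraction of points with $\|\beta_i\|^2<\tau d$. The Chernoff bound gives $\E\omega\le(e\tau)^{d/2}\le\sqrt{e\tau}$. For the other points, the row of $\bU_*$ has squared norm at least $\tau^2/(6n)$. Using $\big\|\frac{\bx}{\|\bx\|}-\frac{\by}{\|\by\|}\big\|\le2\|\bx-\by\|/\|\by\|$, we find
$$\Phi:=\sum_i\|\hat\bx_i-\bx_i\|^2\le CN(\omega+\eta^2/\tau^2).$$

\emph{Step 3: Rounding.} The true partition has $k$-means cost at most $\Phi$. If $\mathbf c_i$ is the center assigned to point $i$, then $\sum_i\|\mathbf c_i-\bx_i\|^2\le22\Phi$. Call $i$ bad if $\|\mathbf c_i-\bx_i\|\ge1/\sqrt2$, and good otherwise. There are at most $44\Phi$ bad points, and good points in the same output group have the same label.

Suppose $j$ clusters contain no good point. Then $jn/2\le44\Phi$. The good points of the other $m-j$ clusters occupy disjoint sets of output groups, so at most $j$ of these clusters occupy more than one group. Matching each remaining cluster with its group, we misclassify at most $44\Phi+2nj\le220\Phi$ points.

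As $\min(1,x^2)\le x$, it follows that $\err\le C(\omega+\eta/\tau)$. This also holds trivially when $\eta>c$. Taking expectations and using Lemmas \ref{lm:good} and \ref{lm:conc},
$$\E[\err]\le C(1/N+\sqrt\tau+\delta/\tau)\le C\delta^{1/3}.\eqno\square$$

\noindent\textbf{Proof of Lemma \ref{lm:exact}}

(a) Suppose $\bx^T\bG+\by^T\bB$ vanishes on a set $I$ of $R$ columns. Then $\bx^T\bG_I$ lies in the row space of $\bB_I$, which has codimension at least $s$. Since $\bG_I$ is an independent Gaussian matrix, almost surely this forces $\bx=0$, for every $I$. Conversely, each row of $\bB$ has at least $R$ zeros. Hence the vectors in the row space of $\bD$ with at least $R$ zeros span exactly the row space of $\bB$, which can be found by enumerating $I$. The projection onto this space is zero between clusters. On cluster $k$ it is a uniformly random projection of rank $d<n_k$, so almost surely it has no zero entry there.

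(b) Compute the space of symmetric matrices $\bY$ with $\bd_i^T\bY\bd_i=0$ for all $i$. Almost surely, each such quadratic form vanishes on all $m$ subspaces. So $\bd_i^T\bY\bd_j=0$ whenever $k_i=k_j$. If $k_i\ne k_j$, consider, in the coordinates given by $\bW$, the product of a coordinate of block $k_i$ and a coordinate of block $k_j$. This form vanishes on the data, and its matrix has $\bd_i^T\bY\bd_j\ne0$ almost surely. \hfill$\square$

\section{Proofs of the Intermediate Results}

\noindent\textbf{Proof of Lemma \ref{lm:cum}}

Let $\bX=\left[\begin{smallmatrix}\bG\\ \bH\end{smallmatrix}\right]$ and $\bar f(\bX)=\E_{\bO}f(\bO\bX)$. Then $\E[\xi\bar f]=\E[\xi f]$ and $\E\bar f^2\le\E f^2$. The polynomial $\bar f$ is invariant under left multiplication by orthogonal matrices. So is $p(\bX)=\E_{\bZ'}\bar f(\bX+\bZ')$, where $\bZ'$ is standard Gaussian. Every such invariant is a polynomial in the inner products of the columns \cite{weyl}. Thus $p(\bX)=\pi(\bX^T\bX)$ with $\deg\pi\le L/2$.

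For independent standard normal $z,z'$ and every integer $a\ge1$,
\begin{equation}\label{eq:hermite}
\E(z+\mathrm iz')^a=0,\qquad\E(x+\mathrm iz')^a=\mathrm{He}_a(x),
\end{equation}
where $\mathrm{He}_a$ is the monic Hermite polynomial. The first identity gives $\bar f(\bX)=\E_{\bZ'}p(\bX+\mathrm i\bZ')$. In other words,
$$\bar f(\bX)=\E_{\bZ_1,\bZ}\,\pi(\Omega+\Gamma),\qquad\Omega=(\bG+\mathrm i\bZ_1)^T(\bG+\mathrm i\bZ_1),$$
where $\bZ_1$ is another independent standard Gaussian matrix. Define
$$h(\bY)=\E\,\pi(\bY+\Gamma)=\sum_{|F|\le L/2}h_F\bY^F .$$
The coefficients $h_F$ are real, since $\Gamma$ has the same law as its conjugate.

First we compute the correlation. The matrix $\Omega$ is independent of $(\xi,\Gamma)$, and its non-constant monomials have mean zero by (\ref{eq:hermite}). Hence $\E[\xi f]=\E[\xi\pi(\Gamma)]$. In (\ref{eq:gen}), replace $y_e$ by $\partial/\partial\bY_e$, apply both sides to $\pi$, and evaluate at $\bY=0$. This gives
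\begin{equation}\label{eq:num}
\E[\xi f]=\sum_F\cum(F)\,h_F .
\end{equation}

Next we bound the norm. We have $\E[\bar f\mid\bG]=\E_{\bZ_1}h(\Omega)$. By (\ref{eq:hermite}), this is the polynomial $h(\bG^T\bG)$ with every monomial in $\bG$ replaced by the corresponding product of Hermite polynomials. These products are orthogonal and have norm at least one. By Jensen's inequality, $\E f^2$ is at least the sum of the squared coefficients of $h(\bG^T\bG)$ as a polynomial in $\bG$.

Expand $(\bG^T\bG)^F$ by assigning a row of $\bG$ to each edge, and keep only the monomials in which every row has total degree zero or two. They come from the injective assignments. Each of them determines $F$, because each row which occurs specifies one edge. For $|F|=\ell$ there are $s(s-1)\cdots(s-\ell+1)/F!$ such monomials, each with coefficient $F!\,h_F$. Since $\ell\le s/2$,
\begin{equation}\label{eq:den}
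\E f^2\ge\sum_F(s/2)^{|F|}h_F^2 .
\end{equation}
The lemma follows from (\ref{eq:num}), (\ref{eq:den}) and the Cauchy--Schwarz inequality. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:mom}}

The first claim follows from the symmetry $\mathbf h_i\to-\mathbf h_i$. Now let $\deg_F(i)=2w_i$. By Wick's formula, the conditional expectation is a sum over the $\prod_i(2w_i-1)!!$ ways of pairing the half-edges at every vertex. Fix one pairing, and call each pair at $i$ a \emph{visit} to $i$. The pairing partitions the edges into $c'\le c(F)$ closed trails. Its contribution is
$$\prod_{\text{trails}}\mathrm{tr}\prod_{\text{visits on the trail}}\Delta_{k_i}=d^{\,c'}\sum_{\text{colorings}}\ \prod_i\prod_{\text{visits to }i}\big(m\one\{k_i=\text{color of the visit}\}-1\big),$$
where a coloring assigns an element of $[m]$ to every trail.

Suppose the visits to $i$ carry exactly $j_i$ colors. Each color then occurs at most $w_i-j_i+1$ times. Averaged over $k_i$, the absolute value of the factor of vertex $i$ is therefore at most
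$$1+\frac{j_i}m\,m^{w_i-j_i+1}\le(w_i+1)\,m^{w_i-j_i}.$$
These averages multiply, since the labels are independent.

At each vertex, fix the partition of the visits according to their color. There are at most $\prod_iw_i!$ choices. Split vertex $i$ into $j_i$ vertices according to this partition. If $F$ has $a$ components, the new multigraph has at most $a+\sum_i(j_i-1)$, and the color is constant on each of them. The colorings with the fixed partitions thus contribute at most
$$m^{a+\sum_i(j_i-1)}\prod_i(w_i+1)m^{w_i-j_i}=m^{\rho(F)}\prod_i(w_i+1),$$
because $\sum_iw_i=|F|$. It remains to note that $(2w-1)!!\,w!\,(w+1)\le(2w)!$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:count}}

Partition $F$ into $c(F)$ closed trails. Order them so that the first passes through vertex $1$ and each later one meets an earlier one. We encode $F$ by a word, starting from the single letter $1$. To add a trail $i,i_1,\dots,i_a,i$ whose base point $i$ already occurs, insert $(i_1\cdots i_a)$, with the brackets, directly after an occurrence of $i$. A loop gives an empty pair of brackets.

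The base point of a pair of brackets is the first letter to its left when complete bracketed groups are skipped. Hence the final word determines $F$. It has $2c(F)$ brackets and $1+\ell-c(F)=u+2+g$ letters. So $\ell+c(F)\le2\ell$ symbols follow the initial $1$.

Each of these symbols has one of five types: an opening bracket, a closing bracket, the first occurrence of $2$, the first occurrence of another vertex, or a repeated letter. The $u$ symbols of the fourth type have at most $N$ values each. The $g$ symbols of the fifth type have at most $u+2\le\ell\le L$ values each. This gives at most $5^{2\ell}N^uL^g$ words. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:good}}

A chi-square variable with $a$ degrees of freedom differs from $a$ by more than $2\sqrt{ax}+2x$ with probability at most $2e^{-x}$ \cite{lm}. So $\|\beta_i\|^2\le Cd\log N$ except with probability $N^{-10}$.

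The matrices $\bB\bB^T/n$ and $\Psi\Psi^T$ are block diagonal. Their $k^{th}$ blocks, and the scalar $n_k/n$, are sums of $N$ independent positive semidefinite terms. The three means are $\bI_d$, $\be\be^T+\frac2d\bI$ and $1$, because $\E(\beta_i^T\bY\beta_i)^2=(\mathrm{tr}\,\bY)^2+2\|\bY\|_F^2$ for symmetric $\bY$.

Set a term to zero if $\|\beta_i\|^2>Cd\log N$. By Cauchy--Schwarz, this changes the means by $O(N^{-3})$. The remaining terms have norm at most $b=Cd\log^2N/n$, and the variance of each sum has norm at most $3b$. The matrix Bernstein inequality \cite{tropp} bounds the probability of a deviation larger than $x$ by $2d^2\exp\big(-\frac{x^2/2}{3b+bx/3}\big)$. Since $d/n=q/N\le\log^{-4}N$, this is at most $N^{-3}$ for $x=C\epsilon$. A union bound completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:conc}}

All expectations are conditional on $\bB$. We use the Schur product theorem in the following form: if $0\preceq\bX\preceq\bX'$ and $0\preceq\bY\preceq\bY'$, then $\bX\circ\bY\preceq\bX'\circ\bY'$.

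Let $\Pi$ be the projection onto the row space of $\bB$. It lies between $(1\pm C\epsilon)\bB^T\bB/n$ in the semidefinite order, and $\|\bK\|\le C$. Therefore
\begin{equation}\label{eq:pi}
\Pi\circ\Pi=\frac qN\big(\bK+O(\epsilon)\big),\qquad\mu_0:=\max_{i,j}|\Pi_{ij}|\le\frac{Cq\log N}N .
\end{equation}
Moreover $\bP=\Pi+\bQ$, where $\bQ$ projects onto the row space of $\tilde\bG=\bG\Pi^\perp$. This is a uniformly random $s$-dimensional subspace of $\ker\Pi$, which has dimension $N'=N-q\ge\max(2s,N/2)$.

\emph{Step 1: The mean.} For orthonormal $\bx,\by\in\ker\Pi$, define $a$ and $b$ by $a+b=\E(\bx^T\bQ\bx)^2$ and $b=\E(\bx^T\bQ\by)^2$. The variable $\bx^T\bQ\bx$ has the law of $\chi^2_s/(\chi^2_s+\chi^2_{N'-s})$, and $a+N'b=\E\|\bQ\bx\|^2=s/N'$. Hence
$$a+b=\frac{s(s+2)}{N'(N'+2)},\qquad b=\frac{s(N'-s)}{N'(N'-1)(N'+2)}\le\frac{Cs}{N^2}.$$
By rotation invariance, $\E\bQ=\frac s{N'}\Pi^\perp$ and $\E\bQ_{ij}^2=a(\Pi^\perp_{ij})^2+b\,\Pi^\perp_{ii}\Pi^\perp_{jj}$. Thus, for $i\ne j$,
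\begin{equation}\label{eq:mean}
\E\bA_{ij}=\gamma\,\Pi_{ij}^2+b\,(1-\Pi_{ii})(1-\Pi_{jj}),\qquad\gamma=1-\frac{2s}{N'}+a=1+O(s/N).
\end{equation}
With $\mathbf w=(1-\Pi_{ii})_i$, this says $\E\bA=\gamma\,\Pi\circ\Pi+b\,\mathbf w\mathbf w^T+O(\mu_0^2+b)$. Also $\|\bJ\mathbf w\|^2\le\sum_i\Pi_{ii}^2\le q$. Since $R\le N/\log^4N$, both $bq$ and $\mu_0^2$ are $O(\epsilon q/N)$. By (\ref{eq:pi}),
\begin{equation}\label{eq:meanJ}
\bJ(\E\bA)\bJ=\frac qN\big(\bJ\bK\bJ+O(\epsilon)\big).
\end{equation}

\emph{Step 2: Reduction to a Gaussian matrix.} It remains to bound the mean of the bounded variable $\Xi=\|\bJ(\bA-\E\bA)\bJ\|$. Put $\bM=(\tilde\bG\tilde\bG^T)^{-1}\tilde\bG$. The derivative of $\bP$ with respect to $\bG$ in a direction $\bG'$ is $\bP^\perp\bG'^T\bM$ plus its transpose. So the derivative of $\bA$ is $2(\bY+\bY^T)$, where
$$\bY=\bP_0\circ(\bP^\perp\bG'^T\bM).$$
We use the rotation argument of Maurey and Pisier \cite{pisier}. Let $\bG'$ be an independent copy of $\bG$, and let $\bG_\vartheta=\bG\cos\vartheta+\bG'\sin\vartheta$. Since $2s\le N'$, almost surely $\bG_\vartheta\Pi^\perp$ has rank $s$ for all $\vartheta$, so $\bA$ is smooth along this arc. The pair $(\bG_\vartheta,\partial_\vartheta\bG_\vartheta)$ has the law of $(\bG,\bG')$. Jensen's inequality and integration over $[0,\pi/2]$ give
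\begin{equation}\label{eq:pisier}
\E\,\Xi\le2\pi\,\E\|\bY\bJ\| .
\end{equation}

By \cite[Corollary 2.2 and Lemma 2.5]{bbvh}, every $N\times N$ matrix $\bX$ with centered, jointly Gaussian entries satisfies
\begin{equation}\label{eq:free}
\E\|\bX\|\le C\big(\sigma+v\log^{3/2}N\big).
\end{equation}
Here $\sigma^2=\max(\|\E\bX\bX^T\|,\|\E\bX^T\bX\|)$, and $v^2$ is the spectral norm of the covariance matrix of the $N^2$ entries. We apply this to $\bX=\bY\bJ$, given $\bG$.

\emph{Step 3: The Gaussian parameters.} Let $\mu=\max_i\bP_{ii}$ and $\nu=\max_{i\ne j}|\bP_{ij}|$. The linear map $\bG'\mapsto\bY\bJ$ multiplies Frobenius norms by at most $\nu\|\bM\|$, so $v\le\nu\|\bM\|$. Next, $\bM^T\bM\preceq\|\bM\|^2\bP$, $\sum_j\bP_{ij}^2\le\mu$ and $\bP_0^2\preceq2\bP+2\mu^2\bI$. Therefore
\begin{align*}
\E_{\bG'}\bY\bY^T&=\bP^\perp\circ\big(\bP_0\Diag(\bM^T\bM)\bP_0\big)\preceq\|\bM\|^2\mu^2\bI,\\
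\E_{\bG'}\bY^T\bY&=(\bM^T\bM)\circ\big(\bP_0\Diag(\bP^\perp)\bP_0\big)\preceq\|\bM\|^2\,\bP\circ\bP_0^2\preceq2\|\bM\|^2(\bA+2\mu^2\bI).
\end{align*}
Note that $\bX\bX^T\preceq\bY\bY^T$ and $\bX^T\bX=\bJ\bY^T\bY\bJ$. By (\ref{eq:meanJ}), $\|\bJ\bA\bJ\|\le\Xi+Cq/N$. Hence
$$\sigma^2\le C\|\bM\|^2\big(\mu^2+q/N+\Xi\big).$$

\emph{Step 4: Averaging over $\bG$.} The norm $\|\bM\|$ is the reciprocal of the least singular value of an $s\times N'$ standard Gaussian matrix. Since $2s\le N'$, we have $\mathbb P[\|\bM\|\ge6x/\sqrt{N'}]\le x^{-N'/2}$ for $x\ge1$ \cite[Proposition A.3]{hmt}. So $\E\|\bM\|^2\le C/N$.

For a fixed unit vector $\bx\in\ker\Pi$, the chi-square tail bound gives $|\bx^T\bQ\bx-s/N'|\le C\sqrt s\log N/N$, except with probability $N^{-10}$. By polarization, all entries of $\bQ-\frac s{N'}\Pi^\perp$ are $O(\sqrt s\log N/N)$, except with probability $N^{-7}$. Put $\nu_*=qN^{-3/4}\log N$. Using (\ref{eq:pi}), $\sqrt s\le qN^{1/4}$ and $\mu,\nu\le1$, we obtain
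$$(\E\nu^2)^{1/2}\le C\nu_*,\qquad(\E\mu^2)^{1/2}\le C(s/N+\nu_*).$$
Now (\ref{eq:pisier}), (\ref{eq:free}) and the Cauchy--Schwarz inequality give
$$\E\,\Xi\le\frac C{\sqrt N}\Big(\frac sN+\nu_*\log^{3/2}N+\sqrt{q/N}+\sqrt{\E\,\Xi}\Big).$$
The last term contributes at most $\frac12\E\,\Xi+C/N$. Consequently,
$$\frac Nq\,\E\,\Xi\le C\Big(\frac s{q\sqrt N}+\frac{\log^{5/2}N}{N^{1/4}}+\frac1{\sqrt q}\Big)\le C\delta .$$
Together with (\ref{eq:meanJ}), this proves the lemma. \hfill$\square$

\end{document}
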